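\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[utf8]{inputenc}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mc}{\mathcal}
\newcommand{\Kc}{\mathcal{K}_c(\mathbb{R}^d)}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\allowdisplaybreaks[1]

\begin{document}

\title{Uniformly stable Galerkin approximations\\ of convex and compact subsets of $\R^d$}
\author{Claude}
\date{Autonomous unpublished manuscript}
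\maketitle

\begin{abstract}
We ask whether the convex and compact subsets of $\R^d$ can be projected onto
finer and finer spaces of polytopes with prescribed facet normals with
a Lipschitz constant that stays bounded. For normals on a spherical coordinate
grid ($d\ge3$) and for normals in general position ($d\ge4$), no choice of
projectors achieves this. For the directions of the integer vectors in a ball,
the natural projectors achieve it in every dimension. Their Lipschitz constants
converge, and the limit is $2$ for $d=3$, $\sqrt{10}$ for $d=4$, and
$d^{d/2}e^{O(d)}$ in general.
\end{abstract}

{\small\noindent{\bf Keywords:}
Galerkin approximation, polytopes, Lipschitz retractions, geometry of numbers,
Sylvester--Gallai theorem.}

\section{Introduction}

Much of finite element theory rests on two properties of the discrete spaces.
They approximate every function, and they are the ranges of projectors with
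uniformly bounded norms. The second property makes the discretization error
comparable with the error of best approximation, and it prevents errors in the
data from being amplified more and more under refinement. It is not automatic.
By the theorems of Faber and of Lozinski and Kharshiladze, it fails for
polynomials in the maximum norm.

\medskip

Rieger \cite{Rieger} developed a Galerkin theory for the space $\Kc$ of nonempty,
convex and compact subsets of $\R^d$. The discrete space $\mc{G}_A$ consists of
the polytopes with normals in a finite set $A\subset S^{d-1}$, and the projector
$P_A$ sends a set to the smallest such polytope containing it. He proved the
first property, and he showed that $P_A$ and the coordinate map of $\mc{G}_A$ are
Lipschitz with Hoffman's constant $L_A$. This constant tends to infinity along
every Galerkin sequence, see Remark \ref{hoffman}. In this article we ask
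whether the second property can hold nevertheless:
\emph{Is there a Galerkin sequence with uniformly Lipschitz projectors?}

\medskip

In Section \ref{constsec}, we compute the exact Lipschitz constant $\Lambda_A$ of
$P_A$. It is determined by those simplicial cones spanned by $A$ which contain
no further element of $A$. Our question thus becomes a problem of
Sylvester--Gallai type: any two almost opposite normals must be separated by a
third one, which lies exactly on the arc between them. For $d\ge3$, it follows
that $\liminf_k\Lambda_{A_k}\ge\sqrt2$ along every Galerkin sequence.

In Section \ref{stablesec}, we answer the question affirmatively. The directions
of the integer vectors of length at most $n$ form a nested Galerkin sequence
with bounded $\Lambda_A$ (Theorem \ref{main}). We identify the limit of these
constants, evaluate it for $d\le4$, and determine its growth in $d$.

In Section \ref{unstablesec}, we show that the usual choices of normals fail,
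and that replacing $P_A$ does not help. For the nested sequence constructed in
\cite{Rieger} and $d\ge3$, the Lipschitz constant of \emph{every} projector grows
at least like the reciprocal mesh size (Theorem \ref{polar}). For $d\ge4$ and
arbitrary normals in general position, it grows at least logarithmically
(Theorem \ref{faber}).

\medskip

The closest earlier results concern one fixed set of normals. Hoffman's constant
\cite{Hoffman} is a maximum over subsets of the normals, see \cite{PVZ} and the
references there. Our formula for $\Lambda_A$ is its counterpart for right-hand
sides in which every inequality is attained. Dostert and Jochemko
\cite[Lemma 2.5]{DJ} estimate the Hausdorff distance within the deformation cone
of one simplicial fan, by the same computation as in our upper bound. The local
modulus of continuity of the coordinate map, and its interplay with accuracy,
are among the open problems listed in \cite{Rieger}. Other finite-dimensional
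approximations to $\Kc$ were recently constructed in \cite{HMV} and
\cite{RiegerV}. We are not aware of any earlier result, positive or negative,
on projectors onto $\mc{G}_A$ that are uniformly Lipschitz under refinement
in dimension $d\ge3$.

\section{The stability constant of $\mc{G}_A$} \label{constsec}

We recall the setting in Section \ref{prelim1}, compute the Lipschitz constant
of $P_A$ in Section \ref{formulasec}, and bound it from below in
Section \ref{lowersec}.

\subsection{Setting and preliminaries} \label{prelim1}

Let $d\ge2$. We write $|\cdot|$ for the Euclidean norm and $B$ for its closed unit
ball. A set $C\in\Kc$ has support function $\sigma_C$ and size
$\|C\|:=\max_{x\in C}|x|$, and $\Kc$ carries the Hausdorff distance
\[\dist_H(C,\tilde C)=\max_{c\in S^{d-1}}|\sigma_C(c)-\sigma_{\tilde C}(c)|.\]
Throughout, $A\subset S^{d-1}$ is a finite set with $\cone(A)=\R^d$, and
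\[\delta_A:=\max_{c\in S^{d-1}}\min_{a\in A}|c-a|.\]
For $b\in\R^A$, let $Q_{A,b}:=\{x\in\R^d:a^Tx\le b_a\ \forall\,a\in A\}$.
The space $\mc{G}_A$ consists of all nonempty sets of this form. Its coordinate
space $\mc{C}_A$ consists of all $b$ such that every inequality $a^Tx\le b_a$ is
attained on $Q_{A,b}$, and it carries the maximum norm. We set
\begin{align*}
&\phi:\mc{C}_A\to\mc{G}_A,&&\phi(b):=Q_{A,b},\\
&P_A:\Kc\to\mc{G}_A,&&P_A(C):=\phi\big((\sigma_C(a))_{a\in A}\big).
\end{align*}
A \emph{projector} onto $\mc{G}_A$ is any mapping $\Kc\to\mc{G}_A$ that fixes
every element of $\mc{G}_A$. The next statement is taken from Sections 2.2
and 2.8 of \cite{Rieger}.

\begin{proposition} \label{known}
The mapping $\phi$ is a bijection with $1$-Lipschitz inverse, and $P_A$ is a
projector onto $\mc{G}_A$. If $\delta_A<1$, then
\[\dist_H(P_A(C),C)\le\frac{2-\delta_A}{1-\delta_A}\,\delta_A\|C\|
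\quad\forall\,C\in\Kc.\]
\end{proposition}

A sequence $(A_k)_k$ is a \emph{Galerkin sequence} if there are numbers
$\alpha_k\to0$ such that every $C\in\Kc$ has distance at most $\alpha_k\|C\|$ from
$\mc{G}_{A_k}$. This is equivalent with $\delta_{A_k}\to0$. One direction is
Proposition \ref{known}. For the other, let $Q\in\mc{G}_A$ with
$\dist_H(Q,B)\le\alpha<1$. The ray in a direction $c\in S^{d-1}$ then leaves $Q$
through a facet whose normal $a\in A$ satisfies $a^Tc\ge(1-\alpha)/(1+\alpha)$.

\begin{definition}
A Galerkin sequence $(A_k)_k$ is called nested if $A_k\subset A_{k+1}$ for all $k$,
and it is called stable if $\sup_k\Lip(P_{A_k})<\infty$.
\end{definition}

We will need Hansen's extension \cite{Hansen} of the Sylvester--Gallai theorem.

\begin{theorem}[Hansen] \label{hansen}
Let $\mc{L}$ be a finite set of lines through the origin that spans a real vector
space of dimension $r\ge3$. Then there are an $(r-2)$-dimensional subspace $F$
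spanned by members of $\mc{L}$ and a line $\ell\in\mc{L}$ with $\ell\not\subset F$
such that all other members of $\mc{L}$ in $F+\ell$ lie in $F$.
\end{theorem}

\subsection{An explicit formula} \label{formulasec}

For a nonempty, linearly independent set $I$ of unit vectors, let
\[\lambda(I):=\frac{1}{\dist(0,\conv I)}
=\max_{p\in\R^I_+\setminus\{0\}}\frac{\sum_{a\in I}p_a}{|\sum_{a\in I}p_aa|}.\]
In particular, we have $\lambda(\{a,a'\})=2/|a+a'|$.

\begin{definition}
A nonempty set $I\subset A$ is called free if it is linearly independent and
$A\cap\cone(I)=I$. We define
\[\Lambda_A:=\max\{\lambda(I):I\subset A\ \text{is free}\}.\]
\end{definition}

Nonempty subsets of free sets are free. The cones of the free sets cover every
cone generated by elements of $A$.

\begin{lemma} \label{refine}
Let $J\subset A$ and $c\in\cone(J)\setminus\{0\}$. Then there is a free set
$I\subset A\cap\cone(J)$ with $c\in\cone(I)$.
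\end{lemma}

\begin{proof}
Minimize $\sum_ap_a$ over all representations $c=\sum_{a\in A\cap\cone(J)}p_aa$
with $p\ge0$. This linear program has a solution $p$ with linearly independent
support $I$. Suppose that some $a'\in A\setminus I$ can be written as
$a'=\sum_{a\in I}q_aa$ with $q\ge0$. At least two of the $q_a$ are positive, so
$\sum_aq_a>1$ by the strict triangle inequality. For small $t>0$, the vector
$p-tq+te_{a'}$ is then feasible and has a smaller sum, which is impossible.
\end{proof}

The number $\lambda(I)$ has the following dual description.

\begin{lemma} \label{dual}
For every nonempty, linearly independent $J\subset A$, there are $I\subset J$ and
$y\in\cone(I)$ with $|y|=\lambda(I)=\lambda(J)$ and $a^Ty=1$ for all $a\in I$.
\end{lemma}

\begin{proof}
Let $z$ be the point of least norm in $\conv J$, and let $\conv I$ be the face
containing $z$ in its relative interior. Then $(a-z)^Tz=0$ for all $a\in I$, and
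we can take $y:=z/|z|^2$.
\end{proof}

Now we can identify the Lipschitz constants.

\begin{theorem} \label{formula}
We have $\Lip(P_A)=\Lip(\phi)=\Lambda_A$.
\end{theorem}

\begin{proof}
The definition of $P_A$ gives $\Lip(P_A)\le\Lip(\phi)$.

Let $b,\tilde b\in\mc{C}_A$ and $c\in S^{d-1}$, and let $x$ maximize $c^Tx$ over
$Q_{A,b}$. The normal cone of $Q_{A,b}$ at $x$ contains $c$ and equals $\cone(J)$
with $J:=\{a\in A:a^Tx=b_a\}$. By Lemma \ref{refine}, we can write
$c=\sum_{a\in I}p_aa$ with $p\ge0$ and a free set $I\subset\cone(J)$, and then
$\sum_ap_a\le\Lambda_A$. Every $a\in I$ attains its maximum over $Q_{A,b}$ at $x$,
and this maximum is $b_a$, because $b\in\mc{C}_A$. Hence
\[\sigma_{\phi(\tilde b)}(c)-\sigma_{\phi(b)}(c)
\le\sum_{a\in I}p_a(\tilde b_a-b_a)\le\Lambda_A\|\tilde b-b\|_\infty,\]
which proves $\Lip(\phi)\le\Lambda_A$.

By Lemma \ref{dual}, there are a free set $I$ and $y\in\cone(I)$ with
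$|y|=\Lambda_A$ and $a^Ty=1$ for all $a\in I$. Let
\[Q:=P_A(\{x\in B:a^Tx\le0\ \forall\,a\in I\}).\]
Then $\sigma_Q(a)=0$ for $a\in I$. Since no $a\in A\setminus I$ lies in $\cone(I)$,
Farkas' lemma gives $\sigma_Q(a)>0$ for $a\in A\setminus I$. Thus
$ty\in P_A(Q+tB)$ for small $t>0$. As $y^Tx\le0$ for all $x\in Q$, we obtain
\begin{equation} \label{witness}
\dist_H(P_A(Q+tB),Q)\ge t\Lambda_A,
\end{equation}
so $\Lip(P_A)\ge\Lambda_A$.
\end{proof}

Along a stable sequence, a Lipschitz objective on $\Kc$ is therefore Lipschitz
in coordinates, with a constant that does not depend on the level. Moreover,
stability is equivalent with an analog of C\'ea's lemma.

\begin{corollary} \label{cea}
For all $C\in\Kc$, we have
\[\dist_H(C,P_A(C))\le(\Lambda_A+1)\inf_{Q\in\mc{G}_A}\dist_H(C,Q),\]
and the factor cannot be replaced by a number smaller than $\Lambda_A-1$.
\end{corollary}

\begin{proof}
The estimate follows from $P_A(Q)=Q$ and the triangle inequality. For the second
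claim, take $C=Q+tB$ as in \eqref{witness}.
\end{proof}

For fine sets $A$, the full-dimensional cones hardly matter.

\begin{lemma} \label{codim}
Let $\Lambda_A'$ be the maximum of $\lambda(I)$ over all free sets with
$\#I\le d-1$. Then $(1-\delta_A^2/2)\Lambda_A\le\Lambda_A'\le\Lambda_A$.
\end{lemma}

\begin{proof}
Take $I$ and $y$ as in the last part of the proof of Theorem \ref{formula}.
We may assume that $\#I=d$. Let $c:=y/|y|$, and choose $a'\in A$ with
$|a'-c|\le\delta_A$. Since $a'$ is not an interior point of $\cone(I)$, the segment
$[c,a']$ contains a point $c'=\sum_{a\in I}p_aa$ with $p\ge0$ and at most $d-1$
nonzero coefficients. As $|c'|\le1$, we find
\[\Lambda_A'\ge\sum_{a\in I}p_a=y^Tc'\ge\Lambda_A\,c^Ta'
\ge(1-\delta_A^2/2)\Lambda_A.\qedhere\]
\end{proof}

For $d=2$, we have $\Lambda_A'=1$, so every Galerkin sequence in the plane is
stable, with $\Lambda_{A_k}\to1$.

\subsection{Lower bounds} \label{lowersec}

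Assume that $\delta_A<2/3$. Given $a\in A$, choose $c\in S^{d-1}$ with
$|a+c|=2\delta_A$ and $a'\in A$ with $|a'-c|\le\delta_A$. Then
\begin{equation} \label{opposite}
0<|a+a'|\le3\delta_A<2,
\end{equation}
so $a$ and $a'$ are linearly independent and $\lambda(\{a,a'\})\ge2/(3\delta_A)$.

\begin{remark} \label{hoffman}
a) If no element of $A$ is a positive combination of two others, then
$\{a,a'\}$ is free, and $\Lambda_A\ge2/(3\delta_A)$.

b) Hoffman's constant $L_A$ is the least number with
$\dist(x,Q_{A,b})\le L_A\max_a(a^Tx-b_a)_+$ whenever $Q_{A,b}\ne\emptyset$.
Apply Lemma \ref{dual} to $J=\{a,a'\}$, let $b$ be $0$ on $I$ and $1$ elsewhere,
and take $x=ty$ with small $t>0$. This gives $L_A\ge2/(3\delta_A)$, whether $J$
is free or not.
\end{remark}

In contrast with the planar case, the constants cannot tend to $1$ when $d\ge3$.
The first step in the proof of part b) is due to Bonnice and Edelstein \cite{BE}.

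\begin{theorem} \label{lower}
Let $d\ge3$.
\begin{itemize}
\item[a)] Every Galerkin sequence satisfies $\liminf_k\Lambda_{A_k}\ge\sqrt2$.
\item[b)] We have $\inf\{\Lambda_A:A=-A\}=\sqrt{\lceil d/2\rceil}$.
\end{itemize}
\end{theorem}

\begin{proof}
a) Take $a,a'$ as in \eqref{opposite}, and choose $w\in A\setminus\spn\{a,a'\}$ such
that $\cone\{a,a',w\}$ is minimal with respect to inclusion. Then $\{a,w\}$ and
$\{a',w\}$ are free, because a third element of $A$ in one of their cones could
replace $w$. We have $(a+a')^Tw\le3\delta_A$, so $|a+w|^2$ or $|a'+w|^2$ is at most
$2+3\delta_A$. Hence $\Lambda_A^2\ge4/(2+3\delta_A)$.

b) We claim that a finite set of lines spanning a space of dimension $r\ge1$
contains $\lceil r/2\rceil$ independent lines whose span contains no further line
of the set. This is trivial for $r\le2$. For $r\ge3$, apply the claim to the lines
in the subspace $F$ from Theorem \ref{hansen}, and add $\ell$.

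If $A=-A$ and $m:=\lceil d/2\rceil$, we thus find $a_1,\ldots,a_m\in A$ such that
$\{\eps_1a_1,\ldots,\eps_ma_m\}$ is free for all signs $\eps_i$. The average of
$|\sum_i\eps_ia_i|^2$ over all signs is $m$, so $\Lambda_A\ge\sqrt m$.

Conversely, split $\R^d$ into $m$ orthogonal subspaces of dimension at most $2$.
Let $A$ consist of a regular $2n$-gon in each plane, and of the two unit vectors
in the remaining line if $d$ is odd. If $I$ is free and $c=\sum_{a\in I}p_aa$ with
$p\ge0$ has components $c_1,\ldots,c_m$, then
$\cos(\frac{\pi}{2n})\sum_ap_a\le\sum_j|c_j|\le\sqrt m\,|c|$.
Now let $n\to\infty$.
\end{proof}

\section{A stable Galerkin sequence} \label{stablesec}

In this section, we study the sets
\[Z_n:=\{u/|u|:u\in\Z^d,\ 0<|u|\le n\},\qquad n=1,2,\ldots\]
Section \ref{admsec} introduces an extremal problem from the geometry of numbers.
Section \ref{intsec} shows that it governs $\Lambda_{Z_n}$, and
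Section \ref{sizesec} determines the size of its value.

\subsection{Admissible tuples} \label{admsec}

The following condition is a variant of a lower bound on the copositive minimum
\cite{DSV} of a Gram matrix.

\begin{definition}
Linearly independent vectors $v_1,\ldots,v_m$ in a Euclidean space form an
admissible tuple if $|v_i|\le1$ for all $i$, and $|\sum_ik_iv_i|>1$ for all
$k\in\Z^m$ with $k\ge0$ and at least two nonzero entries. We define
\[\gamma_m:=\sup\Big\{\frac{\sum_ip_i|v_i|}{|\sum_ip_iv_i|}:
(v_1,\ldots,v_m)\ \text{admissible},\ p\in\R^m_+\setminus\{0\}\Big\}.\]
\end{definition}

In other words, $\gamma_m$ is the supremum of $\lambda$ over the sets of directions
of admissible $m$-tuples. Appending an orthogonal unit vector preserves
admissibility, so $1=\gamma_1\le\gamma_2\le\cdots$.

\begin{proposition} \label{finite}
For all $m\ge2$, we have $\gamma_m\le(16m)^{(m+1)/2}$.
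\end{proposition}

\begin{proof}
Let $(v_1,\ldots,v_m)$ be admissible. After replacing each $v_i$ by a positive
integer multiple, we may assume that $1/2<|v_i|\le1$, and then
\begin{equation} \label{half}
\Big|\sum_ik_iv_i\Big|>\frac12\quad\text{for all }k\in\Z^m\setminus\{0\}
\text{ with }k\ge0.
\end{equation}
Let $p\in\R^m_+$ satisfy $|\sum_ip_iv_i|=1$, and assume that $p_m$ is its largest
entry. Set $r:=1/(4\sqrt m)$ and
\[T:=\Big\{t\in[-r,r]^{m-1}\times\{0\}:\Big|\sum_it_iv_i\Big|\le\frac14\Big\},\qquad
K:=T+[-\tfrac14,\tfrac14]\,p.\]
The mean of $|\sum_it_iv_i|^2$ over the cube $[-r,r]^{m-1}\times\{0\}$ is at most
$mr^2/3=1/48$. By Markov's inequality, the set $T$ fills at least two thirds of
this cube. Hence the symmetric convex body $K$ has volume at least
$\frac13p_m(2r)^{m-1}$.

Suppose that $K$ contains a nonzero integer point $k=t+sp$ with $t\in T$ and
$|s|\le1/4$. By symmetry, we may assume that $s\ge0$. Then $k_i\ge-r>-1$ for all
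$i$, so $k\ge0$, and $|\sum_ik_iv_i|\le1/2$ contradicts \eqref{half}. By Minkowski's
convex body theorem, the volume of $K$ is therefore at most $2^m$. This gives
$p_m\le6r^{1-m}$ and $\sum_ip_i|v_i|\le6m(16m)^{(m-1)/2}$.
\end{proof}

\subsection{Integer normals} \label{intsec}

The following theorem answers the question from the introduction. The triangular
perturbation in the last step of its proof is a known device for approximating
lattices, see, e.g., \cite{SVC}.

\begin{theorem} \label{main}
For every $d\ge2$, the sets $Z_n$ form a stable nested Galerkin sequence.
We have $\delta_{Z_n}\le2\sqrt d/n$ for $n>\sqrt d$, as well as
\[\sup_{n\ge1}\Lambda_{Z_n}\le\gamma_d\quad\text{and}\quad
\lim_{n\to\infty}\Lambda_{Z_n}=\gamma_{d-1}.\]
\end{theorem}

\begin{proof}
The sets $Z_n$ are nested and contain $\pm e_1,\ldots,\pm e_d$. Let $n>\sqrt d$,
$r:=n-\sqrt d/2$ and $c\in S^{d-1}$. There is $u\in\Z^d$ with $|u-rc|\le\sqrt d/2$.
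It satisfies $0<|u|\le n$ and
\[\Big|\frac{u}{|u|}-c\Big|\le\frac{2|u-rc|}{r}\le\frac{2\sqrt d}{n}.\]

Let $I\subset Z_n$ be free, and represent its elements by integer vectors
$u_1,\ldots,u_m$ of length at most $n$. If $k\in\Z^m$ is nonnegative with at least
two nonzero entries, then the direction of the integer vector $\sum_ik_iu_i$ lies
in $\cone(I)\setminus I$. It does not belong to $Z_n$, so $|\sum_ik_iu_i|>n$.
Thus $(u_1/n,\ldots,u_m/n)$ is admissible, and $\lambda(I)\le\gamma_m$. This proves
$\Lambda_{Z_n}\le\gamma_d$, and stability follows from Theorem \ref{formula} and
Proposition \ref{finite}. Lemma \ref{codim} yields
$\limsup_n\Lambda_{Z_n}\le\gamma_{d-1}$.

\medskip

Now let $\gamma<\gamma_{d-1}$, and let $\mc{U}$ be the set of all admissible tuples
$(v_1,\ldots,v_{d-1})$ in $\R^d$ with $|v_i|<1$ for all $i$ whose directions satisfy
$\lambda>\gamma$. Near a linearly independent tuple, all but finitely many of the
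strict inequalities $|\sum_ik_iv_i|>1$ hold automatically. Hence $\mc{U}$ is open,
and it is nonempty, because an admissible tuple can be shrunk slightly. So there
are $w_1,\ldots,w_{d-1}\in\Z^d$ and an integer $\ell>0$ with $(w_i/\ell)_i\in\mc{U}$.

Choose a basis $f_1,\ldots,f_d$ of $\Z^d$ with $w_i\in\Z f_1+\dots+\Z f_i$ for all
$i$, using the Hermite normal form, and set
\[u_i:=\lfloor n/\ell\rfloor w_i+f_{i+1},\qquad i=1,\ldots,d-1.\]
The vectors $f_1,u_1,\ldots,u_{d-1}$ arise from $f_1,\ldots,f_d$ by an integer
triangular matrix with unit diagonal, so they form a basis of $\Z^d$. Every integer
point in $\cone\{u_1,\ldots,u_{d-1}\}$ is therefore a nonnegative integer
combination of the $u_i$. Since $u_i/n\to w_i/\ell$, we have $(u_i/n)_i\in\mc{U}$ for
all large $n$. For these $n$, the directions of the $u_i$ form a free subset of
$Z_n$, and $\Lambda_{Z_n}>\gamma$.
\end{proof}

\subsection{The size of the constants} \label{sizesec}

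In low dimensions, the extremal configurations are simple root systems of
type $A$.

\begin{proposition} \label{small}
We have $\gamma_2=2$ and $\gamma_3=\sqrt{10}$.
\end{proposition}

\begin{proof}
An admissible pair satisfies
\[2v_1^Tv_2>1-|v_1|^2-|v_2|^2\ge-\min\{|v_1|^2,|v_2|^2\}\ge-|v_1||v_2|.\]
It encloses an angle smaller than $2\pi/3$, so $\gamma_2\le2$.

Let $(v_1,v_2,v_3)$ be admissible, and let $c=xv_1+yv_2+zv_3$, where we may assume
that $x\ge y\ge z\ge0$. Comparing coefficients shows that
\begin{align*}
|c|^2={}&yz|v_1+v_2+v_3|^2+y(x-z)|v_1+v_2|^2+z(x-y)|v_1+v_3|^2\\
&+(x-y)(x-z)|v_1|^2-y(x-y)|v_2|^2-z(x-z)|v_3|^2.
\end{align*}
With $s:=|v_1|$, $u:=(y+z)/2$ and $t:=(y-z)/2$, admissibility gives
\[|c|^2\ge y^2-yz+z^2+s^2(x-y)(x-z)=u^2+s^2(x-u)^2+(3-s^2)t^2.\]
By the Cauchy--Schwarz inequality, we conclude that
\[x|v_1|+y|v_2|+z|v_3|\le s(x-u)+(2+s)u\le\sqrt{10}\,|c|.\]

For the lower bounds, take unit vectors with $v_1^Tv_2=v_1^Tv_3=-\frac12+\eps$ and
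$v_2^Tv_3=\eps$. The form $k_1^2+k_2^2+k_3^2-k_1k_2-k_1k_3$ is positive definite and
integral, so these vectors exist and are admissible for small $\eps>0$. As
$\eps\to0$, we have $|v_1+v_2|\to1$ and $|4v_1+3v_2+3v_3|\to\sqrt{10}$.
\end{proof}

In $\R^3$, all projectors $P_{Z_n}$ are thus $\sqrt{10}$-Lipschitz, and their
Lipschitz constants tend to $2$. By Theorem \ref{lower}a, no Galerkin sequence
improves this limit by more than a factor $\sqrt2$.

An averaging argument of Minkowski--Hlawka type shows that
Proposition \ref{finite} is sharp up to an exponential factor.

\begin{proposition} \label{growth}
We have $\gamma_m=m^{m/2}e^{O(m)}$ as $m\to\infty$.
\end{proposition}

\begin{proof}
Only the lower bound remains to be shown. Let $q:=m-1$ be large, let
$J:=(\sqrt q/14)^q$, and let $\xi$ be uniformly distributed in the unit ball of
$\R^q$. The volume of this ball is at most $(5/\sqrt q)^q$. For an integer $j\ge2$,
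the probability of $\dist(j\xi,\Z^q)\le1$ is at most
\[\pi_j:=j^{-q}\,\#\{k\in\Z^q:|k|\le j+1\}.\]
We have $\pi_2\le2^{-q}(2q+1)^9$. Placing unit cubes around the lattice points, we
also find
\[\pi_j\le\Big(\frac{5}{\sqrt q}\cdot\frac{j+1+\sqrt q/2}{j}\Big)^q
\le\Big(\frac{10}{\sqrt q}+\frac{5}{2j}\Big)^q.\]
This is at most $0.9^q$ for $j\ge3$, and at most $(13/\sqrt q)^q$ for $j\ge\sqrt q$.
Hence $\sum_{2\le j\le J}\pi_j\to0$ as $q\to\infty$. The probability of
\[1/2<|\xi|^2\le1-J^{-2},\qquad\|\xi\|_\infty\le1/4\]
tends to $1$, because $|\xi|^q$ is uniformly distributed in $[0,1]$ and the
coordinates of $\xi$ have fourth moments $O(q^{-2})$. So there is a vector $\xi$
with these properties and with $\dist(j\xi,\Z^q)>1$ for $2\le j\le J$. After
changing signs, we may assume that $\xi\ge0$.

Set $v_i:=e_i$ for $i\le q$ and $v_m:=(-\xi,1/J)$. These vectors are admissible if
\[|k-j\xi|^2+j^2/J^2>1\]
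for all nonnegative $(k,j)\in\Z^q\times\Z$ with at least two nonzero entries. This
is clear for $j=0$ and $j>J$, and it holds by construction for $2\le j\le J$.
For $j=1$, we have $k\ne0$ and $|k-\xi|^2=|\xi|^2+\sum_ik_i(k_i-2\xi_i)>1$.
Finally, the identity $v_m+\sum_i\xi_iv_i=e_m/J$ gives $\gamma_m\ge J|v_m|\ge J/2$.
\end{proof}

\section{Galerkin sequences without stable projectors} \label{unstablesec}

When nodal interpolation onto a finite element space is unstable, it can often be
replaced by a better projector. We show that this remedy is not available for two
natural classes of polytope spaces. Section \ref{polarsec} treats spherical
coordinates by a topological argument. After collecting some tools in
Section \ref{prelim2}, we treat normals with few linear dependencies in
Section \ref{genericsec}.

\subsection{Spherical coordinates} \label{polarsec}

The nested Galerkin sequence $(A_k)_k$ from \cite[Section 3.3]{Rieger} consists of
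the unit vectors whose spherical coordinates are multiples of $h:=\pi/2^k$. Write
$\R^d=\R^{d-2}\times\R^2$ and $n_j:=(\cos jh,\sin jh)$ for $j\in\Z$. We need two
properties of $A_k$, which are immediate from its definition.
\begin{itemize}
\item[(i)] The $\R^2$-component of every $a\in A_k$ is a nonnegative multiple of
some $n_j$.
\item[(ii)] For all $j\in\Z$ and $\nu\in\{\pm e_1,\ldots,\pm e_{d-2}\}$, the set $A_k$
contains $(\nu,0)$, $(0,n_j)$ and $(\nu\cos h,n_j\sin h)$.
\end{itemize}

\begin{theorem} \label{polar}
Let $d\ge3$ and $k\ge2$. Then every projector $R$ onto $\mc{G}_{A_k}$ satisfies
\[\Lip(R)\ge\frac{\cot(\pi/2^k)}{2\sqrt d}-1.\]
\end{theorem}

\begin{proof}
Assume that $L:=\Lip(R)<\infty$, and write $A:=A_k$. Set
\[s:=\sin(h/2),\quad\tau:=\frac{n_0-n_1}{2s},\quad\rho:=s\tan h,\quad
\Omega:=[-\rho,\rho]^{d-2},\]
so that $n_0^T\tau=s=-n_1^T\tau$. For $z\in\Omega$, let $S_z$ be the segment with
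endpoints $\pm(z,\tau)$.

\medskip

\emph{Step 1: A family of polytopes near $S_0$.}
Let $z\in\partial\Omega$, and choose $\nu$ as in (ii) with $\nu^Tz=\rho$. The vectors
$\pm(-\nu\cos h,n_0\sin h)$ and $\pm(\nu\cos h,n_1\sin h)$ belong to $A$ and are
orthogonal to $S_z$. Hence they are orthogonal to $P_A(S_z)$, and so is
$(0,n_0+n_1)$. Using the normals $(\pm e_i,0)$ and $(0,\pm n_0)$ as well, we obtain
\[S_z\subset P_A(S_z)\subset\Omega\times[-\tau,\tau],\qquad
\dist_H(P_A(S_z),S_0)\le\sqrt d\rho.\]
We define a continuous family $(Q_z)_{z\in\Omega}$ in $\mc{G}_A$ by
\[Q_{tz}:=R\big(tP_A(S_z)+(1-t)S_0\big),\qquad z\in\partial\Omega,\ t\in[0,1].\]
It satisfies $Q_z=P_A(S_z)$ for $z\in\partial\Omega$, and therefore
\begin{equation} \label{close}
\dist_H(Q_z,S_0)\le(L+1)\sqrt d\rho\quad\forall\,z\in\Omega.
\end{equation}

\emph{Step 2: Two faces over the same point.}
For $j\in\{0,1\}$, let $Y_j(z)$ be the projection to $\R^{d-2}$ of the face of $Q_z$
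on which $(0,n_j)$ is maximal. The mapping $\Psi(z):=Y_0(z)-Y_1(z)$ is upper
semicontinuous with nonempty, convex and compact values. For $z\in\partial\Omega$,
the two faces contain $(z,\tau)$ and $-(z,\tau)$, respectively, so $2z\in\Psi(z)$.

Suppose that $0\notin\Psi(z)$ for all $z\in\Omega$. Separation and a partition of
unity yield a continuous $g:\Omega\to\R^{d-2}$ with $g(z)^Ty>0$ for all
$y\in\Psi(z)$. By Brouwer's theorem, the mapping
$z\mapsto-\rho g(z)/\|g(z)\|_\infty$ has a fixed point $z$. It satisfies
$z\in\partial\Omega$ and $g(z)^Tz<0$, which contradicts $2z\in\Psi(z)$. Hence there
exist $z\in\Omega$ and $y\in Y_0(z)\cap Y_1(z)$.

\medskip

\emph{Step 3: The polytope $Q_z$ is far from $S_0$.}
By (i), the slice $\{x\in\R^2:(y,x)\in Q_z\}$ is defined by inequalities with normals
$n_j$. Let $x$ maximize $(n_0+n_1)^Tx$ over the slice. The normal cone at $x$ is
generated by some of the $n_j$ and contains $n_0+n_1$, so it contains $n_0$ and $n_1$.
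By the choice of $y$, the point $(y,x)$ maximizes both $(0,n_0)$ and $(0,n_1)$ over
$Q_z$. The $4$-Lipschitz functional
\[C\mapsto\sigma_C(0,n_0)+\sigma_C(0,n_1)-\sigma_C(0,n_0+n_1)\]
thus vanishes at $Q_z$, while its value at $S_0$ is $2s$. Now \eqref{close} gives
$2s\le4(L+1)\sqrt d\,s\tan h$.
\end{proof}

\subsection{Preliminaries on Lipschitz mappings} \label{prelim2}

The three lemmas in this section are known, and we include short proofs. The first
two go back to Lindenstrauss \cite{Lindenstrauss}, see also Chapters 1 and 7
of \cite{BL}.

\begin{lemma} \label{extend}
Let $K$ be a nonempty compact subset of a normed space $X$. Every $L$-Lipschitz
mapping $F:K\to\Kc$ has an $8L$-Lipschitz extension to $X$.
\end{lemma}

\begin{proof}
For $x\in X$ with $r:=\dist(x,K)$ and $c\in\R^d$, set
\[g_x(c):=\max_{u\in K}\big(\sigma_{F(u)}(c)+L(6r-2\|x-u\|)|c|\big).\]
The terms with $\|x-u\|>3r$ are dominated by the term of a point of $K$ nearest to
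$x$, and all other terms are sublinear in $c$. So $g_x$ is a support function. It
equals $\sigma_{F(x)}$ for $x\in K$, and $x\mapsto g_x(c)$ is $8L|c|$-Lipschitz.
\end{proof}

\begin{lemma} \label{linearize}
Let $W$ be a subspace of a finite-dimensional normed space $X$. Let $T$ be an
$L$-Lipschitz mapping from a neighborhood of $0$ in $X$ to $W$ with $T(w)=w$ for all
small $w\in W$. Then there is a linear projection from $X$ onto $W$ of norm at
most $L$.
\end{lemma}

\begin{proof}
Take smooth probability densities $\psi$ on $W$ and $\chi$ on $X$ supported near $0$.
For $t\in(0,1)$, the mapping $T_t(x):=\iint T(x+w+tu)\psi(w)\chi(u)\,dw\,du$ is smooth
and $L$-Lipschitz near $0$, with values in $W$. For $v\in W$ and $t\to0$, we have
\[T_t'(0)v=-\iint T(w+tu)\,\partial_v\psi(w)\chi(u)\,dw\,du
\to-\int w\,\partial_v\psi(w)\,dw=v.\]
Every accumulation point of $T_t'(0)$ as $t\to0$ is a projection as required.
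\end{proof}

Let $m\ge2$ be even, and consider the square grid graph with vertex set
$V:=\{-m,\ldots,m\}^2$ and edge set $E$. Note that $\#E\le12m^2$. We write
$s_v:=(-1)^{v_1+v_2}$ and orient each edge towards its endpoint with $s_v=1$. The
gradient of $f\in\R^V$ is then given by
\[(\nabla f)_{vv'}=s_vf_v+s_{v'}f_{v'},\qquad vv'\in E,\]
and we denote the space of all gradients by $W_m\subset\ell_\infty(E)$.

The dual of $W_m$ is the transportation cost space of the grid. Up to the constant,
the next lemma follows from the lower bound on its $L_1$-distortion in
\cite{GO,GORY}, which sharpens that of \cite{NS}. The use of a Sobolev inequality
comes from these papers. See \cite{DKO} for related projections.

\begin{lemma} \label{grid}
Every linear projection $\Pi$ from $\ell_\infty(E)$ onto $W_m$ satisfies
$\|\Pi\|\ge\frac1{24}\log m-1$.
\end{lemma}

\begin{proof}
Let $\mc{F}$ be the set of unit squares of the grid, and let
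$\curl:\R^E\to\R^{\mc{F}}$ be the counterclockwise circulation. It is surjective with
kernel $W_m$. Hence $\mathrm{id}-\Pi=H\circ\curl$ for a matrix $H=(H_{eF})$ with
$\curl\circ H=\mathrm{id}$. Let $r(e,F)$ be the distance in the maximum norm between
the centers of $e$ and $F$.

Fix $e\in E$. The total variation of $F\mapsto H_{eF}$, extended by zero outside the
grid, is the $\ell_1$-norm of row $e$ of $\mathrm{id}-\Pi$, so it is at most
$1+\|\Pi\|$. For every $t>0$, at most $16t^2$ squares satisfy $r(e,F)\le t$. The sum of
$1/r(e,F)$ over any $n$ squares is thus at most $8\sqrt n$, while their union has
perimeter at least $4\sqrt n$. Integrating over the superlevel sets of $|H_{eF}|$, we
get
\[\sum_{F\in\mc{F}}\frac{|H_{eF}|}{r(e,F)}\le2(1+\|\Pi\|).\]

Now fix one of the $m^2$ squares $F\subset[-m/2,m/2]^2$. For $0\le j\le m/2$, column
$F$ of $H$ has circulation $1$ around the concentric square of side length $2j+1$,
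and the edges on the boundary of that square satisfy $r(e,F)=j+1/2$. Hence
\[\sum_{e\in E}\frac{|H_{eF}|}{r(e,F)}\ge\sum_{j=0}^{m/2}\frac1{j+1/2}\ge\log m.\]
Summing both estimates gives $m^2\log m\le24m^2(1+\|\Pi\|)$.
\end{proof}

\subsection{Normals with few linear dependencies} \label{genericsec}

Let $d\ge4$. We construct a thin polytope whose upper and lower facets meet in the
pattern of a checkerboard. Its neighborhood in $\mc{G}_A$ will contain a copy of a
ball in $W_m$.

Write points of $\R^d$ as $X=(x,y,w,z)\in\R^2\times\R\times\R^{d-4}\times\R$, and let
$D:=\mathrm{diag}(1,\ldots,1,1/m)$. For $v\in V$ and
$u\in U:=\{\pm e_1,\ldots,\pm e_{d-1}\}$, set
\[n_v:=(v/m,1,0,s_v),\quad\beta_v:=1+\tfrac12|v/m|^2,\quad n_u:=u,\quad\beta_u:=2.\]
All these vectors have length at most $2$, and
\begin{equation} \label{slack}
\beta_v-n_v^TX=\tfrac12|x-v/m|^2+1-\tfrac12|x|^2-y-s_vz.
\end{equation}

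\begin{proposition} \label{checker}
Let $\eta:=1/(100\sqrt d\,m^2)$. Assume that for every $i\in V\cup U$, there is a
vector $\tilde n_i$ with $|\tilde n_i-n_i|\le\eta$ such that $c_i:=D^{-1}\tilde n_i$
is a positive multiple of some $a_i\in A$, and that $\{a_v,a_{v'}\}$ is free for all
$vv'\in E$. Then every projector $R$ onto $\mc{G}_A$ satisfies
\[1024\sqrt d\,\Lip(R)\ge\tfrac1{24}\log m-1.\]
\end{proposition}

\begin{proof}
Consider vectors $f\in\R^V$ with $f_{(0,0)}=0$ and $\|f\|_\infty\le1/(100m^2)$, and
define
\[T_f:=\{X:\tilde n_v^TX\le\beta_v+s_vf_v\ \forall\,v\in V,\ \
\tilde n_u^TX\le2\ \forall\,u\in U\},\qquad Q_f:=DT_f.\]
All right-hand sides are at least $1/2$, and $Q_f\in\mc{G}_A$. For $X\in T_f$, the
inequalities indexed by $U$, $(0,0)$ and $(1,0)$ give
$\|X\|_\infty\le\frac{33}8+\frac52(\eta|X|+\|f\|_\infty)$. Hence
\begin{equation} \label{box}
|X|\le5\sqrt d,\qquad|(\tilde n_i-n_i)^TX|\le\frac1{20m^2}\quad\forall\,i\in V\cup U.
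\end{equation}

\emph{Step 1: The mapping $\nabla f\mapsto Q_f$ is $32\sqrt d$-Lipschitz.}
Let $f$ and $g$ be as above, and let $\theta:=\|\nabla g-\nabla f\|_\infty$. Given
$X=(x,y,w,z)\in T_f$, let $v^*$ be a point of $V$ nearest to $mx$, and set
\[t:=g_{v^*}-f_{v^*},\qquad X':=X+te_d.\]
We have $|t|\le1/(50m^2)$ and $|t|\le2m\theta$, so that $\eta|t|\le\theta$. We claim
that $X'$ violates no inequality of $T_g$ by more than $3\theta$.

For $u\in U$, the violation is at most $\eta|t|$. For $v\in V$ with
$\|v-v^*\|_\infty\le1$, it is at most $|f_v-g_v+t|+\eta|t|\le3\theta$. For any other
$v\in V$, some coordinate of $v$ differs from that of $v^*$ by at least $2$. Moving
this coordinate two steps towards $v^*$ gives a point $v'\in V$ with $s_{v'}=s_v$ and
$|mx-v|^2\ge|mx-v'|^2+2$. By \eqref{slack} and \eqref{box}, we have
\[\beta_v-n_v^TX\ge\beta_{v'}-n_{v'}^TX+m^{-2}\ge0.94\,m^{-2}.\]
Passing to $\tilde n_v$, $X'$ and the right-hand side $\beta_v+s_vg_v$ costs at most
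$0.1\,m^{-2}$, so this inequality is not violated at all.

The claim implies $X'/(1+6\theta)\in T_g$, and Step 1 follows from
\[\Big|DX-\frac{DX'}{1+6\theta}\Big|\le6\theta|X|+\frac{|t|}{m}\le32\sqrt d\,\theta.\]

\emph{Step 2: For every $e=vv'\in E$, there is a point $X_e\in T_0$ at which precisely
the inequalities $v$ and $v'$ are active.}
Let $X$ be given by
\[x=\frac{v+v'}{2m},\quad y=1-\frac{|x|^2}2+\frac1{8m^2},\quad w=0,\quad z=0.\]
Then $|X|\le2$. By \eqref{slack}, the slack $\beta_i-n_i^TX$ vanishes for
$i\in\{v,v'\}$, and it is at least $1/(2m^2)$ for all other $i\in V\cup U$. Replacing
$n_i$ by $\tilde n_i$ changes it by at most $2\eta$. The $(y,z)$-components of
$\tilde n_v$ and $\tilde n_{v'}$ form a matrix with singular values at least
$\sqrt2(1-\eta)\ge1$. So we can restore both equalities by moving $(y,z)$ by at most
$3\eta$. In total, the other slacks change by at most $11\eta<1/(2m^2)$.

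\medskip

\emph{Step 3: A mapping back to $W_m$.}
Define
\[\Theta:\Kc\to\ell_\infty(E),\qquad
\Theta(C)_{vv'}:=\sigma_C(c_v+c_{v'})-\beta_v-\beta_{v'}.\]
The last coordinate of $n_v+n_{v'}$ vanishes, so
$|c_v+c_{v'}|\le\sqrt{12}+2m\eta\le4$, and $\Theta$ is $4$-Lipschitz. By Step 2 and
linear independence of $\tilde n_v$ and $\tilde n_{v'}$, the inequalities $v$ and $v'$
are simultaneously active at some point of $T_f$ when $f$ is small. Hence
$\Theta(Q_f)=\nabla f$ for all small $f$.

The normal cone of $Q_0$ at $DX_e$ is $\cone\{a_v,a_{v'}\}$. Since $\{a_v,a_{v'}\}$ is
free, we have
\[a^TDX_e<\sigma_{Q_0}(a)\quad\forall\,a\in A\setminus\{a_v,a_{v'}\}.\]
Every $Q\in\mc{G}_A$ is defined by the inequalities $a^TY\le\sigma_Q(a)$ with $a\in A$.
If $Q$ is close to $Q_0$, there is a point near $DX_e$ at which those for $a_v$ and
$a_{v'}$ hold with equality, and all others remain strict there. Thus
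$\sigma_Q(c_v+c_{v'})=\sigma_Q(c_v)+\sigma_Q(c_{v'})$ for all $vv'\in E$, which means
that $\Theta(Q)$ is the gradient of $(s_v(\sigma_Q(c_v)-\beta_v))_{v\in V}$. So $\Theta$
maps a neighborhood of $Q_0$ in $\mc{G}_A$ into $W_m$.

\medskip

\emph{Step 4: Linearization.}
Assume that $\Lip(R)<\infty$. Restrict the mapping from Step 1 to a small closed ball
around $0$ in $W_m$, and extend it by Lemma \ref{extend} to a $256\sqrt d$-Lipschitz
mapping $G:\ell_\infty(E)\to\Kc$. By Step 3, the composition $\Theta\circ R\circ G$
satisfies the assumptions of Lemma \ref{linearize} with $W=W_m$ and
$L=1024\sqrt d\,\Lip(R)$. Lemma \ref{grid} completes the proof.
\end{proof}

We call a linearly independent pair in $A$ \emph{blocked} if it is not free, and we
denote the number of blocked pairs by $M_A$. We have $M_A=0$ if $A$ is in general
position, in the sense that any three pairwise nonparallel elements are linearly
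independent. This holds almost surely for independent, uniformly distributed normals,
with or without their negatives.

\begin{theorem} \label{faber}
For every $d\ge4$, there is $c_d>0$ such that for all $A$, every projector $R$ onto
$\mc{G}_A$ satisfies
\[\Lip(R)\ge c_d\log\frac{1}{(1+M_A)\,\delta_A^{2d-2}}.\]
In particular, $\Lip(R)\ge c_d\log(1/\delta_A)$ if $A$ is in general position.
\end{theorem}

\begin{proof}
All constants $K_j>0$ in this proof depend only on $d$. Let
$\mu:=(1+M_A)\delta_A^{2d-2}$, let $m\ge2$ be even, and let $r:=\eta/(2m)$ with $\eta$
as in Proposition \ref{checker}. For $i\in V\cup U$, let $A^i$ be the set of all
$a\in A$ within distance $r$ of $D^{-1}n_i/|D^{-1}n_i|$. For every $a_i\in A^i$, the
vector $\tilde n_i:=|D^{-1}n_i|Da_i$ satisfies $|\tilde n_i-n_i|\le2mr=\eta$.

Assume that $\delta_A\le r/2$. Then the caps of radius $\delta_A$ around the points of
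$A^i$ cover a cap of radius $r/2$, so $\#A^i\ge K_1(m^3\delta_A)^{1-d}$. Choose the
$a_i\in A^i$ independently and uniformly at random. For $vv'\in E$, the sets $A^v$ and
$A^{v'}$ are disjoint, and $a_v$ and $a_{v'}$ are linearly independent, as we saw in
Step 2 above. The probability that one of these pairs is blocked is at most
\[12m^2M_AK_1^{-2}(m^3\delta_A)^{2d-2}.\]
Hence there is $K_2$ such that $K_2m^{6d}\mu\le1$ implies both $\delta_A\le r/2$ and
the existence of a choice to which Proposition \ref{checker} applies.

If $\mu$ is below a threshold depending on $d$, the largest even $m$ with
$K_2m^{6d}\mu\le1$ yields the claim. Otherwise, the claim follows from $\Lip(R)\ge1$
after decreasing $c_d$.
\end{proof}

For $d\ge4$, uniformly Lipschitz projectors of any kind thus require at least a
constant times $\delta_A^{-2(d-1)}$ blocked pairs. Up to a constant factor, this is the
number of all pairs in a smallest set with covering radius $\delta_A$.

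\begin{remark}
Theorems \ref{polar} and \ref{faber} depend on $R$ fixing $\mc{G}_A$. Let
$\delta_A<1$ and $\alpha:=\delta_A(2-\delta_A)/(1-\delta_A)$. On the sets with
$\|C\|\le1$, the mapping $C\mapsto P_A(C+\alpha B)$ has error at most
$(2+\alpha)\alpha$ by Proposition \ref{known}, and it is $(2+\alpha)$-Lipschitz.
Indeed, for $c\in S^{d-1}$, the function $g(t):=\sigma_{P_A(C+tB)}(c)$ is concave with
$g(\alpha)-g(0)\le(2+\alpha)\alpha$. So $g(\alpha+t)-g(\alpha)\le(2+\alpha)t$ for
$t\ge0$, and the claim follows from monotonicity of $P_A$. Such a mapping does not
improve the conditioning of the coordinates $\phi$.
\end{remark}

\section{Conclusion}

Stable Galerkin sequences exist in every dimension. Beyond the plane, they depend on
exact linear relations among the normals, which integer vectors provide. An
arbitrarily small perturbation of each $Z_n$ into general position destroys stability.
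Our results leave three groups of questions open.

\medskip

\emph{Cluster 1: The cost of stability.}\\
The set $Z_n$ has of the order of $\delta_{Z_n}^{-d}$ elements, whereas
$O(\delta^{-(d-1)})$ normals suffice to reach covering radius $\delta$. We do not know
whether this loss is necessary. Does every stable sequence in dimension $d\ge3$ satisfy
$\inf_k\delta_{A_k}^d\,\#A_k>0$?

\medskip

\emph{Cluster 2: The best constant.}\\
For $d=3$, the infimum of $\liminf_k\Lambda_{A_k}$ over all Galerkin sequences lies in
$[\sqrt2,2]$. Is it $2$? For centrally symmetric sequences in dimension $d$, it lies
between $\sqrt{\lceil d/2\rceil}$ and $d^{d/2}e^{O(d)}$. Is it bounded by a polynomial
in $d$?

\medskip

\emph{Cluster 3: General position in $\R^3$.}\\
By Remark \ref{hoffman}, the projectors $P_{A_k}$ are unstable in this case, but the
construction in Section \ref{genericsec} needs four dimensions. Can other projectors be
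uniformly Lipschitz?

\end{document}
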